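\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\VH}{\mathbb{V}_{\mathcal{H}}}
\newcommand{\VI}{\mathrm{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Leaf}{\mathcal{L}}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\title{A Short Consistency Proof for the MMD-based Variable Importance of Distributional Random Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'enard, N\"af and Josse proved that the drop and relearn importance of Distributional Random Forest (DRF) converges to an MMD version of the total Sobol index. Their proof rests on the consistency theory of DRF, and through it on an ANOVA decomposition in Hilbert space and on concentration bounds for the diameter of a leaf. We give a short, self-contained proof that uses none of these. The key step is that the diameter of the cells, averaged with their sample proportions as weights, contracts in expectation by a fixed factor at each level of a tree, wherever the observations lie. The rest is Jensen's inequality and the law of large numbers. The theorem comes out in a stronger form: the inputs need no density, continuity replaces the Lipschitz conditions, and the forests may be finite.
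\end{abstract}

\section{INTRODUCTION}

\paragraph{Context and Objectives.}
Distributional Random Forest \citep{cevid} estimates the conditional law of a multivariate output through its kernel embedding. To score an input variable, \citet{bnj} refit the forest without it and measure how far the predictions move in Maximum Mean Discrepancy (MMD). Their main result, Theorem 1, states that this score converges in probability to a kernel total Sobol index, of the kind studied by \citet{daveiga}. Our objective is to prove this theorem from first principles, as simply as we can.

Most of the original proof lies in earlier articles. It starts from the pointwise consistency theorem of \citet{cevid}. There, the variance of the forest is bounded with an ANOVA decomposition of Hilbert-valued U-statistics, and the bias with Lemma 2 of \citet{wa} on the diameter of a leaf. That lemma compares the number of splits along each coordinate with a binomial variable and applies a Chernoff bound. It must then convert sample proportions into lengths, which it does with the uniform concentration over small rectangles of \citet{ww}. The same theory is the starting point of the recent extension of DRF to functional outputs by \citet{kundu}.

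Other consistency proofs concern other forests. \citet{meinshausen}, from whom the conditions on the splits originate, lets the number of points per leaf grow. \citet{scornet} allows fully grown trees, but with splits that ignore the outputs. \citet{bladt} give elementary proofs for honest trees. They require growing leaves and splits that ignore the inputs of the estimation sample, and their Corollary 2.18 on shrinking cells assumes an additional coordinate-wise regularity. Finally, \citet{bettinger} revisit the trees of \citet{wa}, and show that their cells, although they shrink, need not keep a regular shape.

\paragraph{Motivating example.}
Suppose that the cell $[0,1]$ is split at a point $u$, with half of the observations on each side. The children have lengths $u$ and $1-u$. Either length can be arbitrarily close to $1$, so a proof that follows one given child needs information on how the observations are spread. This is where density bounds and sharp concentration enter. Now average the two lengths, with the sample proportions as weights:
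\[
\tfrac12\,u+\tfrac12\,(1-u)=\tfrac12 .
\]
The position of the split has disappeared. If each child is only known to receive a fraction at least $\alpha$ of the observations, the average is still at most $1-\alpha$. Since variable importance is itself an average over query points, an averaged bound is all that we need.

\paragraph{Contributions.}
We turn this observation into a complete proof with three steps. First, the sample-weighted diameter contracts from one level of a tree to the next. We stop at a fixed depth, where there are boundedly many cells, so that the law of large numbers suffices to replace sample proportions by probabilities. This removes the split counts, the Chernoff bound, the concentration over small rectangles, and the density assumption. Second, the forest is a conditional expectation of an average of independent trees, so Jensen's inequality replaces the ANOVA decomposition. Third, a single inequality handles all the sums in the importance estimate.

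Several ingredients are borrowed. Summing side lengths over the cells of one level goes back at least to the analysis of median trees by \citet[Section 20.3]{dgl}, which is the closest precedent for the first step; see also \citet{bd}. Working at a fixed depth before letting the depth grow is a device used by \citet{sbv}. The representation by independent blocks is due to \citet[Section 5]{hoeffding}, and the third step condenses the computation of \citet{bnj}. What we add is the contraction inequality \eqref{eq:split} with \emph{empirical} weights. It holds for every balanced split, however the threshold depends on the data, and we have not met it in the literature on honest forests.

Section \ref{sec:vimp} gives the definitions and Section \ref{sec:theory} the results. Appendix \ref{app} contains the whole proof, and invokes no earlier result on trees, U-statistics, or empirical processes.

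\section{DRF VARIABLE IMPORTANCE}\label{sec:vimp}

Let $\X$ be an input vector with $p\ge2$ coordinates, $\X^{(-j)}$ the same vector without its $j$-th coordinate, and $\Y\in\R^d$ the output. Let $k$ be a bounded, continuous, positive definite kernel on $\R^d$, with reproducing kernel Hilbert space $(\Hs,\|\cdot\|)$. This space is separable, and $\|k(\mathbf y,\cdot)\|\le K$ for all $\mathbf y$, where $K^2=\sup_{\mathbf y}k(\mathbf y,\mathbf y)$. The two conditional laws of interest have embeddings
\[
\mu(\x)=\E[k(\Y,\cdot)\mid \X=\x],\qquad
\mu(\x^{(-j)})=\E[k(\Y,\cdot)\mid \X^{(-j)}=\x^{(-j)}],
\]
and the MMD between these laws is $\|\mu(\x)-\mu(\x^{(-j)})\|$. We keep the notation of \citet{bnj}, in which the argument of $\mu$ indicates the conditioning variables.

\paragraph{Theoretical importance measure.}
Write $\VH[\xi]=\E\|\xi-\E\xi\|^2$, and likewise for conditional variances. The target is
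\begin{equation}\label{eq:target}
\VI^{(j)}=\frac{\E\big[\VH[\mu(\X)\mid\X^{(-j)}]\big]}{\VH[\mu(\X)]}
=\frac{\E\|\mu(\X)-\mu(\X^{(-j)})\|^2}{\E\|\mu(\X)-\E\mu(\X)\|^2},
\end{equation}
where the second equality is the tower property $\E[\mu(\X)\mid\X^{(-j)}]=\mu(\X^{(-j)})$. This definition presupposes $\VH[\mu(\X)]>0$, which we assume throughout.

\paragraph{Variable importance estimate.}
The training set $\Z_n$ consists of $n$ independent copies $(\X_i,\Y_i)$ of $(\X,\Y)$. A tree is grown on the observations indexed by a set $S\subset\{1,\dots,n\}$ of size $s_n$, with a randomization $\varepsilon$ independent of $S$ and of the data. Starting from $[0,1]^p$, it recursively cuts a cell in two at a threshold along one coordinate. Cells are therefore \emph{boxes}, that is, products of intervals. We denote by $\Leaf(\x)$ the leaf containing $\x$. The prediction $T_n(\x;\varepsilon,S)$ is the mean of $k(\Y_i,\cdot)$ over the estimation points, specified in (F1) below, such that $\X_i\in\Leaf(\x)$.

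With $S$ drawn uniformly, and $(\varepsilon_b,S_b)$ independent copies of $(\varepsilon,S)$, all independent of the data, the finite and infinite forests are
\begin{equation}\label{eq:forest}
\mu_{N,n}(\x)=\frac1N\sum_{b=1}^N T_n(\x;\varepsilon_b,S_b),\qquad
\mu_{\infty,n}(\x)=\E[T_n(\x;\varepsilon,S)\mid\Z_n].
\end{equation}
Let $\mu_{N,n}(\x^{(-j)})$ be the forest refitted without the $j$-th variable, and $\mu'_{N,n}(\x)$ the forest refitted with all variables and fresh randomizations. Take independent copies $\X'_1,\dots,\X'_n$ of $\X$, independent of the three forests, and set $\overline{\mu_{N,n}}=n^{-1}\sum_i\mu_{N,n}(\X'_i)$. The estimate is
\begin{equation}\label{eq:est}
\VI_n^{(j)}=\frac{\sum_{i=1}^n\|\mu_{N,n}(\X'_i)-\mu_{N,n}(\X_i'^{(-j)})\|^2-\sum_{i=1}^n\|\mu_{N,n}(\X'_i)-\mu'_{N,n}(\X'_i)\|^2}
{\sum_{i=1}^n\|\mu_{N,n}(\X'_i)-\overline{\mu_{N,n}}\|^2},
\end{equation}
with an arbitrary value if the denominator is zero. The subtracted term is the bias correction $\VI_n^{(0)}$ of \citet{bnj}. It vanishes when $N=\infty$, which is the case treated in their theorem.

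\section{THEORETICAL PROPERTIES}\label{sec:theory}

Each assumption below carries the label of an assumption of \citet{bnj}, and is either the same or weaker. We begin with the kernel and the data.
\begin{itemize}[leftmargin=3.2em]
\item[\textbf{(K1)}] The kernel $k$ is bounded and jointly continuous.
\item[\textbf{(D1)}] The input $\X$ takes its values in $[0,1]^p$.
\item[\textbf{(D2)}] The map $\x\mapsto\mu(\x)$ is continuous on $[0,1]^p$.
\item[\textbf{(D3)}] The map $\x^{(-j)}\mapsto\mu(\x^{(-j)})$ is continuous on $[0,1]^{p-1}$.
\end{itemize}
The next conditions apply to all three forests, with $p-1$ in place of $p$ when a variable is dropped.
\begin{itemize}[leftmargin=3.2em]
\item[\textbf{(F1)}] (\emph{Honesty}) The subsample is divided into two halves, independently of the data. One half, the \emph{estimation points}, provides the outputs averaged in the leaves. The splits may depend on $\varepsilon$, on the other half, and on the inputs of the estimation points, but not on their outputs.
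\item[\textbf{(F2)}] (\emph{Random-split}) There is a constant $\pi>0$ such that, at each split, given the divided subsample and the splits above it, every coordinate is chosen with probability at least $\pi/p$.
\item[\textbf{(F3)}] (\emph{Symmetry}) The order in which the subsample is listed has no effect on the randomized tree.
\item[\textbf{(F4)}] (\emph{$\alpha$-regularity}) For a fixed $\alpha>0$, each child receives at least a fraction $\alpha$ of the points of its parent. For a fixed integer $\kappa\ge1$, each leaf holds from $\kappa$ to $2\kappa-1$ points.
\item[\textbf{(F5)}] (\emph{Data sampling}) $s_n\to\infty$ and $s_n/n\to0$.
\end{itemize}
We follow the conventions of \citet[Definitions 3 and 4]{wa}, from whom these conditions are taken. Thus, the probability in (F2) is over $\varepsilon$ at each step of the construction, and (F4) counts estimation points. The proof is unchanged if (F4) counts the other half or the whole subsample instead, provided that each leaf contains an estimation point, so that the tree is defined.

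In addition to the above, \citet{bnj} require that $\X$ has a density bounded away from zero and infinity, that the maps in (D2) and (D3) are Lipschitz, that $\alpha\le0.2$, and that $s_n=n^\beta$ with $0<\beta<1$. We use none of these restrictions.

\paragraph{Consistency of DRF importance.}
For a box $A$, let $|A|_\ell$ be the length of its $\ell$-th side, and let $\diam A=\sum_{\ell=1}^p|A|_\ell$ be its diameter for the norm $\|\cdot\|_1$. In the following statements, the query point $\X$ is independent of the trees. The first result says that its leaf is small on average.

\begin{proposition}\label{prop:leaf}
Under (F1)--(F5) and (D1), we have $\E[\diam\Leaf(\X)]\longrightarrow0$.
\end{proposition}

By honesty, small leaves give a small bias, and subsampling takes care of the variance. From now on, the number of trees $N=N_n\in\{1,2,\dots\}\cup\{\infty\}$ is any sequence tending to infinity, possibly with $N_n=\infty$ for all $n$.

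\begin{proposition}\label{prop:forest}
Under (F1)--(F5), (K1), (D1) and (D2), we have $\E\|\mu_{N,n}(\X)-\mu(\X)\|\longrightarrow0$.
\end{proposition}

Applying this proposition to each of the three forests in \eqref{eq:est} leads to the main result.

\begin{theorem}\label{thm:main}
Under (F1)--(F5), (K1) and (D1)--(D3), we have
\[
\VI_n^{(j)}\stackrel{p}{\longrightarrow}\VI^{(j)}.
\]
\end{theorem}

The case $N=\infty$ contains Theorem 1 of \citet{bnj}, for every $\beta\in(0,1)$. The case of finite $N$ covers the estimate with its bias correction, however slowly the number of trees grows.

\paragraph{Projected DRF.}
\citet{bnj} also state a second theorem, for a faster variant that projects the trees instead of refitting them. This is a different estimate, and we make no claim about it. Our bias argument does not apply to it, because a projected cell does not localize the $j$-th coordinate of the estimation points, on which the splits may depend.

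\section{CONCLUSION}

The consistency of DRF variable importance follows from one inequality for balanced splits, Jensen's inequality, and the law of large numbers. The saving comes from averaging over the query point from the start. The longer route through \citet{cevid} also yields a rate for the forest at each fixed point, which our argument does not give and the theorem does not need. The kernel enters only through the bound $\|k(\Y,\cdot)\|\le K$, so the proof applies to any bounded output in a separable Hilbert space. It would be interesting to know whether the continuity assumptions can also be removed.

\appendix

\section{Proofs}\label{app}

If $\xi_1,\dots,\xi_r$ are i.i.d.\ in $\Hs$ with $\|\xi_1\|\le K$, expanding the square gives
\begin{equation}\label{eq:var}
\E\Big\|\frac1r\sum_{b=1}^r\xi_b-\E\xi_1\Big\|^2=\frac{\VH[\xi_1]}{r}\le\frac{K^2}{r}.
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:leaf}}]
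Let $P$ be the law of $\X$, and $P_m$ the empirical measure of the $m$ inputs counted in (F4). By (F1) and (F5), these inputs are i.i.d.\ with law $P$, and $m\to\infty$.

Fix a depth $h$, and take $n$ so large that $\alpha^h m\ge2\kappa$. By (F4), a cell of depth $t\le h$ holds at least $\alpha^t m\ge2\kappa$ points, so it is not a leaf. Hence the cells of depth $t$ form a partition $\mathcal A_t$ of $[0,1]^p$ into $2^t$ boxes. Define
\[
\Psi_t=\sum_{A\in\mathcal A_t}P_m(A)\diam A,\qquad
\Delta_m=\sup_{B\text{ box}}\big(P(B)-P_m(B)\big)\ge0 .
\]

\begin{claim}\label{cl:contract}
$\E[\Psi_h]\le p\,(1-\alpha\pi/p)^h$.
\end{claim}

Consider one of the $2^t$ nodes of depth $t<h$. Its cell $A$ is split along some coordinate $\ell$ into $A'$ and $A''$, so that
\[
\diam A'=\diam A-|A''|_\ell,\qquad \diam A''=\diam A-|A'|_\ell,\qquad |A'|_\ell+|A''|_\ell=|A|_\ell .
\]
Both children have empirical mass at least $\alpha P_m(A)$. Therefore
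\begin{align}
P_m(A')\diam A'+P_m(A'')\diam A''
&=P_m(A)\diam A-P_m(A')|A''|_\ell-P_m(A'')|A'|_\ell\nonumber\\
&\le P_m(A)\big(\diam A-\alpha|A|_\ell\big).\label{eq:split}
\end{align}
Condition on the divided subsample and on the splits above the node. This fixes $A$ and $P_m(A)$, and by (F2) the conditional mean of $|A|_\ell$ is at least $(\pi/p)\diam A$. Taking expectations in \eqref{eq:split} and summing over the nodes gives $\E[\Psi_{t+1}]\le(1-\alpha\pi/p)\,\E[\Psi_t]$. Since $\Psi_0=p$, Claim \ref{cl:contract} follows.

\begin{claim}\label{cl:gc}
$\E[\Delta_m]\to0$.
\end{claim}

This is a case of the Glivenko--Cantelli theorem, and we include the classical argument. Fix $\eta>0$. Partition each axis into finitely many intervals, each of which is a single point or has marginal probability at most $\eta$: take the quantiles of order $\eta,2\eta,\dots$ and the gaps that they leave. Let $\mathcal Q$ be the product grid. On each axis, at most two of these intervals meet the side of a box $B$ without being contained in it, and neither is a single point. So the grid cells contained in $B$ cover it up to a set of probability at most $2p\eta$, and
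\[
\Delta_m\le2p\eta+\sum_{Q\in\mathcal Q}|P(Q)-P_m(Q)|.
\]
Each term of this finite sum has mean at most $m^{-1/2}$, and $\eta$ is arbitrary. This proves Claim \ref{cl:gc}.

\medskip
To conclude, the leaf of $\X$ lies in the cell of $\mathcal A_h$ containing $\X$, and $\X$ is independent of the tree. Using $P(A)\le P_m(A)+\Delta_m$ and $\diam A\le p$, we get
\[
\E[\diam\Leaf(\X)]\le\E\Big[\sum_{A\in\mathcal A_h}P(A)\diam A\Big]
\le p\,(1-\alpha\pi/p)^h+p\,2^h\,\E[\Delta_m].
\]
Let $n\to\infty$, and then $h\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:forest}}]
Fix $\x$, and let $\tau_n(\x)=\E[T_n(\x;\varepsilon,S)]$. Since the observations are i.i.d., this is also the mean of a tree grown on any fixed set of $s_n$ indices.

\emph{Variance.} Let $r=\lfloor n/s_n\rfloor$. Draw $r$ disjoint index sets of size $s_n$ uniformly at random, grow a tree on each with independent randomizations, and let $M$ be the average of their predictions at $\x$. Each set, taken alone, is uniform, so $\E[M\mid\Z_n]=\mu_{\infty,n}(\x)$. Given the sets, the $r$ trees use disjoint observations, so their predictions are i.i.d.\ with mean $\tau_n(\x)$ and norm at most $K$. By Jensen's inequality and \eqref{eq:var},
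\[
\E\|\mu_{\infty,n}(\x)-\tau_n(\x)\|^2\le\E\|M-\tau_n(\x)\|^2\le K^2/r .
\]
Moreover, \eqref{eq:var} applied conditionally on $\Z_n$ gives $\E\|\mu_{N,n}(\x)-\mu_{\infty,n}(\x)\|^2\le K^2/N$, where $1/\infty=0$.

\emph{Bias.} Condition on $S$, its division into halves, $\varepsilon$, all the inputs, and the outputs of the half that is not used for estimation. By (F1), this fixes the leaf $\Leaf(\x)$ and the estimation points in it, and for each of these points $k(\Y_i,\cdot)$ has conditional mean $\mu(\X_i)$. Thus $\tau_n(\x)$ is the expectation of an average of values $\mu(\X_i)$ with $\X_i\in\Leaf(\x)$. Fix $\eta>0$. By (D2), $\mu$ is bounded and uniformly continuous, so there is a constant $L_\eta$ such that $\|\mu(\mathbf u)-\mu(\mathbf v)\|\le\eta+L_\eta\|\mathbf u-\mathbf v\|_1$ for all $\mathbf u,\mathbf v\in[0,1]^p$. Hence
\[
\|\tau_n(\x)-\mu(\x)\|\le\eta+L_\eta\,\E[\diam\Leaf(\x)].
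\]

Combining the three bounds and integrating over $\x$ with respect to the law of $\X$, we obtain
\[
\E\|\mu_{N,n}(\X)-\mu(\X)\|\le\frac K{\sqrt N}+\frac K{\sqrt r}+\eta+L_\eta\,\E[\diam\Leaf(\X)].
\]
By (F5) and Proposition \ref{prop:leaf}, the right-hand side tends to $\eta$, which is arbitrary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Set $\hat a_i=\mu_{N,n}(\X'_i)$ and $a_i=\mu(\X'_i)$. Each of the three sums in \eqref{eq:est} has the form $\sum_i\|\hat a_i-\hat b_i\|^2$, where we pair $\hat b_i$ with a target $b_i$ as follows:
\[
(\hat b_i,b_i)=\big(\mu_{N,n}(\X_i'^{(-j)}),\,\mu(\X_i'^{(-j)})\big),\qquad
\big(\mu'_{N,n}(\X'_i),\,\mu(\X'_i)\big),\qquad
\big(\overline{\mu_{N,n}},\,\E\mu(\X)\big).
\]
The errors $\E\|\hat a_i-a_i\|$ and $\E\|\hat b_i-b_i\|$ do not depend on $i$, and they tend to zero. For $\hat a_i$ and for the second pair, this is Proposition \ref{prop:forest}. For the first pair, it is the same proposition applied to $(\X^{(-j)},\Y)$, with (D3) in the role of (D2). For the third pair, the triangle inequality and \eqref{eq:var} bound the error by $\E\|\hat a_1-a_1\|+K/\sqrt n$.

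All these vectors have norm at most $K$ almost surely, so factoring a difference of squares gives
\[
\Big|\,\|\hat a_i-\hat b_i\|^2-\|a_i-b_i\|^2\Big|\le4K\big(\|\hat a_i-a_i\|+\|\hat b_i-b_i\|\big).
\]
Hence $n^{-1}\sum_i\|\hat a_i-\hat b_i\|^2-n^{-1}\sum_i\|a_i-b_i\|^2$ tends to zero in $L^1$. The variables $\|a_i-b_i\|^2$ are i.i.d.\ and bounded, so the law of large numbers yields
\[
\frac1n\sum_{i=1}^n\|\hat a_i-\hat b_i\|^2\stackrel{p}{\longrightarrow}\E\|a_1-b_1\|^2 .
\]
For the three pairs, this limit is respectively the numerator of \eqref{eq:target}, zero, and the denominator of \eqref{eq:target}. The last one is positive, so the ratio \eqref{eq:est} converges in probability to $\VI^{(j)}$.
\end{proof}

\end{document}
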